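# The robust risk of ridge regression can be read off the training objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Donhauser, Țifrea, Aerni, Heckel and Yang computed the limiting adversarially robust risk of ridge regression and of the min-norm interpolator for isotropic Gaussian features. Their argument rests on limit theorems for random matrices. We give a short, self-contained proof of the full statement, including label noise and almost sure convergence. Its only probabilistic inputs are rotation invariance and the Chernoff bound for a chi-square variable. The proof also covers the interpolation threshold.

## 1 Introduction

The usual way to find the high-dimensional risk of ridge regression is to solve for the estimator and expand its error. This produces a bias term, a variance term and a cross term, each involving a squared resolvent of the sample covariance matrix. Random matrix theory then supplies their limits [5, 6, 10].

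Donhauser et al. [7] follow this route to prove their main theorem on linear regression, which underlies their finding that interpolation can hurt robustness on noiseless data. They import the bias, the expected variance and one further resolvent limit from [10]. They control the noise with concentration inequalities and the Bai–Yin theorem [1]. Finally, they reach the interpolator by exchanging the limits $n\to\infty$ and $\lambda\to0$.

In this paper, we show that none of these steps is needed. We minimize the training objective over all directions orthogonal to the ground truth. What remains is a quadratic polynomial in one variable, whose limit is given by a continued fraction of chi-square variables. The location of its minimum is the component of the estimator along the ground truth. The derivative of its minimum in $\lambda$ is the squared norm of the estimator. These two numbers determine the robust risk.

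Section 2 fixes the model. Section 3 states the theorem and explains the argument, and Section 4 compares it with earlier proofs. Appendices A–C contain the complete proof, which uses no result from the references. The separate theorem of [7] on logistic regression is not treated here.

## 2 Regression framework

### 2.1 Problem setting

We observe $n$ samples

$$y_i=\langle\theta^\star,x_i\rangle+\sigma\xi_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \xi_i\sim\mathcal N(0,1),$$

where all $x_i$ and $\xi_i$ are independent and $\sigma\ge0$. As in [7], the ground truth is deterministic with $\|\theta^\star\|=1$. All norms are Euclidean.

We let $n\to\infty$ with $d=d(n)$ and $d/n\to\gamma\in(0,\infty)$. The training sets for different $n$ may be coupled in any way.

### 2.2 Standard and robust risk

For a fresh point $x\sim\mathcal N(0,I_d)$ and a radius $\epsilon\ge0$, the robust risk under consistent $\ell_2$-perturbations is

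$$R_\epsilon(\theta)=\mathbb E_x\max_{\|\delta\|\le\epsilon,\ \delta\perp\theta^\star}\big(\langle\theta,x+\delta\rangle-\langle\theta^\star,x\rangle\big)^2 .$$

The standard risk $R(\theta)$ is the case $\epsilon=0$. Neither risk is averaged over the training features or the training noise.

## 3 Ridge regression and min-$\ell_2$-norm interpolation

### 3.1 Regularized and interpolating estimators

For $\lambda>0$, the ridge estimator is

$$\hat\theta_\lambda=\arg\min_\theta\ \frac1n\sum_{i=1}^n\big(y_i-\langle\theta,x_i\rangle\big)^2+\lambda\|\theta\|^2. \tag{1}$$

We write $\hat\theta_0$ for the least-squares solution of smallest norm. It is the min-$\ell_2$-norm interpolator whenever the data can be interpolated.

### 3.2 Asymptotic robust risk

For $z<0$, let

$$m(z)=\frac{1-\gamma-z-\sqrt{(1-\gamma-z)^2-4\gamma z}}{2\gamma z}.$$

This is the Stieltjes transform of the Marchenko–Pastur law, although we use only the formula. Set

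$$\mathcal R_\lambda=\lambda^2m'(-\lambda)+\sigma^2\gamma\big(m(-\lambda)-\lambda m'(-\lambda)\big),\qquad \mathcal P_\lambda=\mathcal R_\lambda-\lambda^2m(-\lambda)^2 .$$

**Theorem 1** (Donhauser et al. [7, Section 3]). *Let $\gamma\in(0,\infty)$ and $\sigma,\epsilon\ge0$.*

*(i) For each $\lambda>0$, almost surely, $R(\hat\theta_\lambda)\to\mathcal R_\lambda$ and*

$$R_\epsilon(\hat\theta_\lambda)\ \longrightarrow\ \mathcal R_{\epsilon,\lambda}:=\mathcal R_\lambda+\epsilon^2\mathcal P_\lambda+\sqrt{\frac{8\epsilon^2}{\pi}\mathcal P_\lambda\mathcal R_\lambda}.$$

*(ii) The limit $\mathcal R_{\epsilon,0}=\lim_{\lambda\downarrow0}\mathcal R_{\epsilon,\lambda}$ exists, and $R_\epsilon(\hat\theta_0)\to\mathcal R_{\epsilon,0}$ almost surely. The limit is $+\infty$ if $\gamma=1$ and $\sigma>0$, and is finite otherwise.*

The proof is in Appendix C. The argument for (ii) in [7] assumes $\gamma\ne1$.

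### 3.3 Intuitive explanation and discussion

Throughout, we abbreviate

$$p=p(\lambda)=\lambda m(-\lambda),\qquad q=q(\lambda)=1-\gamma(1-p). \tag{2}$$

Since $p'=m(-\lambda)-\lambda m'(-\lambda)$, the quantities in the theorem are

$$\mathcal R_\lambda=p-\lambda p'+\sigma^2\gamma p',\qquad \mathcal P_\lambda=\mathcal R_\lambda-p^2. \tag{3}$$

Suppose we fix the component $t=\langle\theta,\theta^\star\rangle$ in (1). The part of each label left to fit has variance $(1-t)^2+\sigma^2$ and is independent of the other $d-1$ features. To those features, unfitted signal and label noise look the same. The cost of fitting pure noise turns out to be $q$ per unit of variance, so the objective reduces to

$$q\big((1-t)^2+\sigma^2\big)+\lambda t^2 .$$

This is why separate bias, variance and cross terms never appear.

Formula (3) also makes robust overfitting visible. Let $\sigma=0$ and $\gamma>1$. By (9) below, $p$ is smooth at zero, with $p(0)=1-1/\gamma$ and $p'(0)=1/(\gamma(\gamma-1))$. At $\lambda=0$, therefore, $\mathcal R_\lambda$ has slope $0$, $\mathcal P_\lambda$ has slope $-2/\gamma^2$, and $\mathcal R_\lambda/\mathcal P_\lambda=\gamma$. Hence

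$$\frac{\partial\mathcal R_{\epsilon,\lambda}}{\partial\lambda}\Big|_{\lambda=0}=-\frac{2}{\gamma^2}\Big(\epsilon^2+\epsilon\sqrt{2\gamma/\pi}\Big).$$

For every $\epsilon>0$, a small ridge penalty strictly improves on interpolation.

## 4 Related work

**Proofs through random matrix theory.** The results of Hastie et al. [10] used in [7] build on resolvent approximations [13, 15] and apply well beyond Gaussian features.

For Gaussian features, the shortest earlier route we know follows Dicker [5]. Rotation invariance turns the expected risk into a trace, to which the Marchenko–Pastur theorem applies. That theorem has a short proof by Yaskov [18]. To reach Theorem 1, this route still needs concentration of quadratic forms in the signal and the noise, and a further argument at $\lambda=0$. Our proof needs no traces, no convergence of spectral measures, no concentration of general quadratic forms and no eigenvalue bounds.

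**Other approaches.** The Convex Gaussian Minimax Theorem [17] also reduces a training objective to a scalar problem, by way of Gordon's comparison inequality. The classification analysis in [7] applies it after the same splitting along $\theta^\star$ that we use. Mourtada and Rosasco [14] analyze ridge regression by elementary means, obtaining bounds rather than exact limits.

**Sources of the ingredients.** The recursion in Lemma 4 is one step of the bidiagonalization of a Gaussian matrix, due to Silverstein [16] and developed by Dumitriu and Edelman [8]. Deift and Trogdon [4] apply that model to conjugate gradients. Closest to Lemma 4 is Duy [9, Theorem 4.2], who derives the Marchenko–Pastur limit of the spectral measure from the same model, using moments and an infinite Jacobi matrix. The limit in Lemma 4 is thus known. We obtain it by a monotone sandwich.

Differentiating a limit in $\lambda$ is familiar from [6, 10], and the concave version used here is often called Griffiths' lemma. At $\lambda=0$ we use the orthogonal decomposition of Belkin, Hsu and Xu [2] (see also [3]) and the classical law of Hotelling's statistic [11], which we rederive. Lemma 2 is from [7], following [12].

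The contribution of this paper is the reduction of the whole of Theorem 1(i) to the single limit in Lemma 4. The matrix identity behind that lemma also handles the noise term in (ii).

## 5 Conclusion and future work

The limiting robust risk of ridge regression follows from one number, the cost of fitting pure noise. That cost can be computed by deleting one row of a Gaussian matrix at a time.

**Future work.** The recursion uses rotation invariance on both sides of the data matrix. It would be interesting to find an equally short argument for correlated features, or for the logistic loss, where the reduced objective is no longer quadratic.

## Appendix A. Closed form of the robust risk

**Lemma 2.** *We have $R(\theta)=\|\theta-\theta^\star\|^2$. With $P(\theta)=R(\theta)-(1-\langle\theta,\theta^\star\rangle)^2$,*

$$R_\epsilon(\theta)=R(\theta)+\epsilon^2P(\theta)+\sqrt{\frac{8\epsilon^2}{\pi}P(\theta)R(\theta)}.$$

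*Proof.* By Pythagoras, $P(\theta)$ is the squared norm of the component of $\theta$ orthogonal to $\theta^\star$. So $\langle\theta,\delta\rangle$ ranges over the interval with endpoints $\pm\epsilon\sqrt{P(\theta)}$, and the worst loss is

$$\Big(|\langle\theta-\theta^\star,x\rangle|+\epsilon\sqrt{P(\theta)}\Big)^2 .$$

Expand the square. The variable $\langle\theta-\theta^\star,x\rangle$ is centered normal with variance $\|\theta-\theta^\star\|^2$, so its mean absolute value is $\sqrt{2/\pi}\,\|\theta-\theta^\star\|$. ∎

## Appendix B. The cost of fitting pure noise

We call a vector or matrix *Gaussian* if its entries are independent $\mathcal N(0,1/n)$, whatever its size.

**Mode of convergence.** Write $A_n\rightsquigarrow a$ if, for each neighborhood of $a$, the probability that $A_n$ lies outside it is $O(e^{-cn})$ for some $c>0$. We allow $a=+\infty$.

This property depends only on the law of each $A_n$, and it implies almost sure convergence by Borel–Cantelli. By a union bound, it passes through continuous functions of finitely many sequences. Markov's inequality and the formula $\mathbb E e^{s\chi^2_k}=(1-2s)^{-k/2}$, for small $s$ of either sign, give

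$$\chi_k^2/n\rightsquigarrow\alpha\qquad\text{whenever } k/n\to\alpha\in[0,\infty). \tag{4}$$

**The ridge value.** For a $k\times l$ matrix $G$, a vector $b\in\mathbb R^k$ and $\lambda\ge0$, let

$$F_\lambda(G,b)=\min_w\ \|b-Gw\|^2+\lambda\|w\|^2,\qquad A=GG^\top+\lambda I .$$

For $\lambda>0$, the minimizer is $w=G^\top A^{-1}b$, so

$$F_\lambda(G,b)=\lambda\,b^\top A^{-1}b. \tag{5}$$

Suppose that $G$ is Gaussian, that $b$ is independent of $G$, and that $A$ is almost surely invertible. Conditioning on $b$ and rotating it onto the first axis gives

$$b^\top A^{-1}b\ \overset{d}{=}\ \|b\|^2\,(A^{-1})_{11}, \tag{6}$$

where the two factors are independent.

**Lemma 3** (Deleting a row). *Let $G$ have first row $g^\top$, and let $H$ consist of its other rows. If $\lambda\ge0$ and $A$ is invertible, then*

$$(A^{-1})_{11}=\frac1{\lambda+F_\lambda(H^\top,g)} .$$

*Proof.* By Cauchy–Schwarz, $\min\{v^\top Av:v_1=1\}=1/(A^{-1})_{11}$, attained at a multiple of $A^{-1}e_1$. For $v=(1,-w)$, we have $v^\top Av=\lambda+\|g-H^\top w\|^2+\lambda\|w\|^2$. ∎

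**Lemma 4.** *Fix $\lambda>0$ and $\tau\ge0$. Let $Z$ be an $n\times(d-1)$ Gaussian matrix, and let $b\sim\mathcal N(0,\tau^2I_n/n)$ be independent of $Z$. Then, with $p,q$ as in (2),*

$$F_\lambda(Z,b)\rightsquigarrow\tau^2q .$$

*Moreover, $q\in[0,1]$ and $p=\lambda/(\lambda+q)$.*

*Proof.* Let $Q_{k,l}$ have the law of $F_\lambda(G,e_1)$ for a $k\times l$ Gaussian matrix $G$. Taking $w=0$ shows that $Q_{k,l}\in[0,1]$. By (4)–(6), the convergence claim reduces to $Q_{n,d-1}\rightsquigarrow q$.

Put $\varphi_u(s)=\lambda/(\lambda+us)$. Lemma 3, together with (5) and (6), gives

$$Q_{k,l}\ \overset d=\ \varphi_U(Q_{l,k-1}),\qquad U\sim\chi^2_l/n\ \text{ independent of }Q_{l,k-1}.$$

Fix $j$. For large $n$, we can apply this identity $2j$ times to get

$$Q_{n,d-1}\overset d=\Phi(W),\qquad \Phi=\varphi_{U_1}\circ\cdots\circ\varphi_{U_{2j}},$$

where $W\in[0,1]$, $U_{2i-1}\sim\chi^2_{d-i}/n$ and $U_{2i}\sim\chi^2_{n-i}/n$.

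As a composition of an even number of decreasing maps, $\Phi$ is increasing. Let $f=\varphi_\gamma\circ\varphi_1$, with $j$-th iterate $f^j$. Using (4), we obtain

$$\Phi(0)\le\Phi(W)\le\Phi(1),\qquad \Phi(0)\rightsquigarrow f^j(0),\qquad\Phi(1)\rightsquigarrow f^j(1). \tag{7}$$

The map $f:[0,1]\to[0,1]$ is continuous and increasing. Hence $f^j(0)$ and $f^j(1)$ converge monotonically to fixed points of $f$. Let $\tilde q$ be any fixed point, and set $\tilde p=\varphi_1(\tilde q)>0$. Then $\tilde p\tilde q=\lambda(1-\tilde p)$ and $\gamma\tilde p\tilde q=\lambda(1-\tilde q)$, so

$$\tilde q=1-\gamma(1-\tilde p),\qquad \gamma\tilde p^2+(1-\gamma+\lambda)\tilde p-\lambda=0. \tag{8}$$

The only positive root of this quadratic is $\lambda m(-\lambda)$. Thus $(\tilde p,\tilde q)=(p,q)$, which proves the last assertion of the lemma.

In particular, $f^j(0)$ and $f^j(1)$ both tend to $q$. Given an open interval around $q$, choose $j$ so that it contains both numbers. By (7), $Q_{n,d-1}$ lies outside this interval with exponentially small probability. ∎

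## Appendix C. Proof of Theorem 1

By rotating the features, we may take $\theta^\star=e_1$. Let $X$ have rows $x_i^\top/\sqrt n$, and let $y$ and $\xi$ have entries $y_i/\sqrt n$ and $\xi_i/\sqrt n$. Split off the first column by writing $X=[\,u\ \ Z\,]$. Then $u$, $Z$ and $\xi$ are independent and Gaussian, and $y=u+\sigma\xi$. The minimum value in (1) is $V_n(\lambda)=F_\lambda(X,y)$.

All limits of random quantities below hold almost surely.

### C.1 The regularized estimator

**Step 1: The component along $\theta^\star$.** Write $\theta=(t,w)$ and minimize (1) over $w$. This leaves

$$L_n(t)=F_\lambda\big(Z,(1-t)u+\sigma\xi\big)+\lambda t^2 .$$

For each fixed $t$, Lemma 4 gives

$$L_n(t)\ \to\ q\big((1-t)^2+\sigma^2\big)+\lambda t^2 .$$

By (5), $L_n$ is a quadratic polynomial, so convergence at $t=-1,0,1$ implies convergence of its coefficients. The limiting leading coefficient $q+\lambda$ is positive. Therefore the minimizer and the minimum converge as well:

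$$\langle\hat\theta_\lambda,\theta^\star\rangle\to\frac q{q+\lambda}=1-p,\qquad V_n(\lambda)\to V(\lambda):=\lambda(1-p)+\sigma^2q .$$

**Step 2: The norm.** Using $\hat\theta_\lambda$ as a candidate at the penalties $\lambda\pm h$, where $0<h<\lambda$, gives $V_n(\lambda\pm h)\le V_n(\lambda)\pm h\|\hat\theta_\lambda\|^2$. That is,

$$\frac{V_n(\lambda+h)-V_n(\lambda)}h\ \le\ \|\hat\theta_\lambda\|^2\ \le\ \frac{V_n(\lambda)-V_n(\lambda-h)}h .$$

Let $n\to\infty$, and then let $h\downarrow0$ along a sequence. The function $V$ is smooth on $(0,\infty)$, and $q'=\gamma p'$ by (2). Hence

$$\|\hat\theta_\lambda\|^2\to V'(\lambda)=1-p-\lambda p'+\sigma^2\gamma p' .$$

Combining the two steps with (3), we find

$$R(\hat\theta_\lambda)=1-2\langle\hat\theta_\lambda,\theta^\star\rangle+\|\hat\theta_\lambda\|^2\ \to\ p-\lambda p'+\sigma^2\gamma p'=\mathcal R_\lambda$$

and $P(\hat\theta_\lambda)\to\mathcal R_\lambda-p^2=\mathcal P_\lambda$. Lemma 2 now gives part (i).

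### C.2 The interpolating estimator

We compute the two limits in (ii) separately, so that no exchange of limits is needed. Put

$$p_0=\max\{0,\,1-1/\gamma\},\qquad \kappa=\frac{\min\{1,\gamma\}}{|1-\gamma|}\in(0,\infty],$$

and read $\sigma^2\kappa$ as $0$ when $\sigma=0$.

**Step 3: The limit of the formula.** Solving and differentiating the quadratic in (8) gives

$$p=\frac{D-(1-\gamma+\lambda)}{2\gamma},\qquad p'=\frac{1-p}{D},\qquad D=\sqrt{(1-\gamma+\lambda)^2+4\gamma\lambda}. \tag{9}$$

As $\lambda\downarrow0$, we get $p\to p_0$ and $\gamma p'\to\kappa$. Also $\lambda p'\to0$, because $D\ge2\sqrt{\gamma\lambda}$. By (3),

$$\mathcal R_\lambda\to p_0+\sigma^2\kappa,\qquad \mathcal P_\lambda\to p_0+\sigma^2\kappa-p_0^2. \tag{10}$$

So $\mathcal R_{\epsilon,0}$ exists, and it is infinite exactly when $\gamma=1$ and $\sigma>0$.

**Step 4: The risk of $\hat\theta_0$.** We have $\hat\theta_0=X^+y$, where $X^+$ is the pseudoinverse. Let $\Pi$ be the orthogonal projection onto $\ker X$. Let $\zeta=X^+\xi$, which is orthogonal to $\ker X$. Then $\theta^\star-\hat\theta_0=\Pi e_1-\sigma\zeta$, so

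$$R(\hat\theta_0)=\|\Pi e_1\|^2+\sigma^2\|\zeta\|^2,\qquad 1-\langle\hat\theta_0,\theta^\star\rangle=\|\Pi e_1\|^2-\sigma\zeta_1. \tag{11}$$

Almost surely, $X$ has rank $k=\min\{n,d\}$. By rotation invariance, $\ker X$ is a uniformly random subspace of dimension $d-k$, and $\zeta$ has a uniformly random direction. Hence, by (4),

$$\|\Pi e_1\|^2\overset d=\frac{\chi^2_{d-k}}{\chi^2_d}\rightsquigarrow p_0,\qquad \frac{\zeta_1^2}{\|\zeta\|^2}\overset d=\frac{\chi^2_1}{\chi^2_d}\rightsquigarrow0, \tag{12}$$

where each numerator is a partial sum of the squares in its denominator.

Next, $\|\zeta\|^2=b^\top(GG^\top)^{-1}b$ for a Gaussian matrix $G$ of size $k\times\max\{n,d\}$ and an independent Gaussian vector $b\in\mathbb R^k$:

- If $d\ge n$, take $G=X$ and $b=\xi$.
- If $d<n$, take $G=X^\top$ and $b=(X^\top X)^{-1/2}X^\top\xi$. The law of $b$ given $X$ is $\mathcal N(0,I_d/n)$, so $b$ is independent of $G$.

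Apply (6) and Lemma 3 with $\lambda=0$. Here $F_0(H^\top,g)$ is the squared distance from $g$ to an independent subspace of dimension $k-1$, so it has the law of $\chi^2_{|n-d|+1}/n$. Therefore

$$\|\zeta\|^2\overset d=\frac{\chi^2_k}{\chi^2_{|n-d|+1}}\rightsquigarrow\kappa. \tag{13}$$

Equations (11)–(13) give $R(\hat\theta_0)\to p_0+\sigma^2\kappa$. If this limit is infinite, then $R_\epsilon(\hat\theta_0)\ge R(\hat\theta_0)\to\infty$, as claimed.

Otherwise, $\sigma=0$ or $\kappa<\infty$, and in both cases $\sigma\zeta_1\to0$ by (12) and (13). Then (11) yields $P(\hat\theta_0)\to p_0+\sigma^2\kappa-p_0^2$. Both limits agree with (10), and Lemma 2 gives part (ii). ∎
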